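# Near-optimal triangulations in polynomial time for spatially varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise polynomials over triangulations are widely used to estimate spatially varying coefficients on complex domains, but the triangulation is usually left to the user. We show that on a planar polygonal domain it can be chosen nearly optimally in polynomial time. When each triangle is fitted separately, a dynamic program using at most $272K$ triangles fits the data as well as the best triangulation with $K$ triangles of arbitrary size and shape. The key is a recursive partition of linear size whose intermediate cells may be L-shaped. One consequence is a polynomial-time constant-factor algorithm for the surface approximation problem of Agarwal and Suri. We then construct an estimator that selects a separate triangulation for each coefficient. Assume bounded coefficients and covariates, a uniformly nonsingular conditional second moment of the covariates, and sub-Gaussian errors, all with known bounds. The estimator then satisfies an oracle inequality over all triangulations, with a complexity term of minimax order. The fitted coefficients need not be continuous, and the running time is a polynomial of high degree.

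**KEYWORDS** bivariate splines, dynamic programming, oracle inequality, spatial data, surface approximation, triangulation

## 1 | INTRODUCTION

Regression relationships in spatial data often change from place to place, and they seldom change evenly. One effect may jump at a barrier, while another varies rapidly across a valley and slowly along it. Let $\mathbf U_1,\dots,\mathbf U_n$ be sites in a polygonal domain $\Omega\subset\mathbb R^2$, which may have holes. The spatially varying coefficient model (SVCM) for responses $Y_i$ and covariates $\mathbf X_i=(X_{i0},\dots,X_{ip})^\top$ is

$$Y_i=\sum_{k=0}^pX_{ik}\beta_k(\mathbf U_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Building on Lai and Wang (2013), Mu, Wang, and Wang (2018) estimated $\boldsymbol\beta=(\beta_0,\dots,\beta_p)^\top$ by splines over a given quasi-uniform triangulation. They noted that different coefficients may call for different triangulations, and their conclusion refers to choosing an optimal one. This raises the question studied here: can a triangulation that is nearly the best of all be computed from the data?

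Several methods adapt the triangulation. Hansen, Kooperberg, and Sardy (1998) add and delete vertices stepwise, and Cohen and Mirebeau (2009) analyze greedy anisotropic refinement. Demaret, Friedrich, Liebscher, and Winkler (2013) obtain rates for a global minimizer over Delaunay triangulations. Pyeon, Lim, and Jeong (2026) take a Bayesian approach on polygonal domains. To our knowledge, none of these methods is guaranteed to match the best triangulation in polynomial time. Such guarantees exist for restricted partitions, such as wedgelets (Donoho, 1999) and rectangles (Chatterjee & Goswami, 2021). Averaging methods can compete with a partition, but they do not produce one (Chatterjee & Goswami, 2023; Freund, Schapire, Singer, & Warmuth, 1997).

The difficulty is present even without noise. Agarwal and Suri (1998) proved that it is NP-hard to find the smallest piecewise linear surface within a given tolerance of $n$ points. If the optimum has $K$ triangles, their polynomial-time algorithm uses $O(K\log K)$. Bandyapadhyay, Bhowmick, and Varadarajan (2015) reached $O(K)$ in quasi-polynomial time. We know of no earlier polynomial-time algorithm with a constant factor.

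The logarithm comes from recursive cutting. Straight cuts separate $E$ disjoint segments using $O(E\log E)$ cells (Paterson & Yao, 1990), and order $E\log E/\log\log E$ can be necessary (Tóth, 2003). We show that one reflex corner per cell removes this obstruction: $4E+1$ final cells suffice. A dynamic program then finds near-optimal triangulations, and a damped backfitting scheme applies it to each coefficient in (1).

The construction draws on earlier ideas. Dynamic programming over trapezoids appears in Agarwal and Suri (1998), and over L-shapes in Lins, Lins, and Morabito (2003). Polygons of bounded complexity are used for independent set problems by Adamaszek, Har-Peled, and Wiese (2019), Mitchell (2021), and Gálvez et al. (2022). Cutting along segments attached to the boundary of a cell is familiar from de Berg, de Groot, and Overmars (1997). The new step is a cutting rule that keeps every cell a hexagon or simpler, while crossing each segment at most once.

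Section 2 describes the algorithm and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supporting Information.

## 2 | TRIANGULATIONS AND ADAPTIVE ESTIMATORS

### 2.1 | Triangulations

Let $\Omega$ be a bounded connected open set whose boundary consists of disjoint simple polygons, with $V$ sides in all. A triangulation $\Delta$ of $\Omega$ is a finite set of triangles with union $\overline\Omega$, any two of which are disjoint or meet in a common vertex or edge. Its number of triangles is $\#\Delta$, so $V\le3\,\#\Delta$. No condition is placed on angles or sizes.

The sites are distinct points of $\Omega$. A *cost* is a function $c\ge0$ on sets of sites with $c(\emptyset)=0$ and

$$c(A)+c(B)\le c(A\cup B)\quad\text{for disjoint }A,B.\tag{2}$$

Every criterion of the form $c(A)=\min_q\sum_{\mathbf U_i\in A}\mathrm{loss}_i(q)$ with nonnegative losses is a cost.

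A *convex grouping* is a partition of the sites into groups whose convex hulls are pairwise disjoint and contained in $\Omega$. Its cost is the sum of the costs of its groups. A triangulation with no site on an edge induces a convex grouping, whose cost we denote by $c(\Delta)$.

### 2.2 | Selection by dynamic programming

A *trapezoid* is a closed region of positive area between two vertical lines and two nonvertical lines that do not cross between them. One vertical side may have length zero. A *cell* is a union of at most two trapezoids. A *split* writes a cell as a union of two or three cells with disjoint interiors. A *hierarchy* is a finite tree of successive splits whose leaves are trapezoids.

After a shear, the sites and the vertices of $\Omega$ have distinct abscissae. Let $R$ be an axis-parallel rectangle with $\overline\Omega$ in its interior. Consider the differences of these abscissae, and the distances from a site or vertex to a segment, possibly a point, whose ends are sites or vertices. Let $\delta$ be the least positive number among them. Put $\rho=\delta/(6+3s)$, where $s$ is the largest absolute slope of a line through two sites.

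We use only trapezoids in $R$ bounded by the following lines:

- the lines containing the sides of $R$ and of $\Omega$;
- the lines through two sites, and the horizontal lines through one site, each lowered by $\rho$;
- the vertical lines through a vertex of $\Omega$ or at distance $\rho$ from a site.

There are $O\{(n+V)^6\}$ such trapezoids, and hence polynomially many cells and splits.

A trapezoid $P$ is *admissible* if its interior misses $\partial\Omega$ and its boundary contains no site. For such $P$, let $c_0(P)$ be the minimum of $c(A)+c(B)$ over the divisions of its sites by a line, where $A$ or $B$ may be empty. For all other cells put $c_0(P)=\infty$. In order of increasing area, compute

$$F(P,m)=\min\Big\{c_0(P),\ \min\sum_jF(P_j,m_j)\Big\}.\tag{3}$$

The inner minimum is over splits $\{P_j\}$ of $P$ and positive integers with $\sum_jm_j\le m$.

For $1\le K\le n+V$, take a hierarchy attaining $F(R,4(K+V)+1)$. Discard its leaves outside $\Omega$, and divide each remaining leaf by its optimal line. In each resulting convex polygon, join an interior point to all polygon corners lying on its boundary, choosing the point so that no new edge contains a site. This gives a triangulation $\Delta_K$ of $\Omega$.

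### 2.3 | Estimators of the coefficient functions

Fix a degree $d\ge0$, and let $\mathbb P_d$ be the polynomials of degree at most $d$. The constants $C_1,C_2,L$ are the bounds in Section 3.2. Put

$$\psi(K)=K\log(e+n/K),\qquad \eta=\frac{C_1}{8C_2},\qquad T=\lceil2\eta^{-1}\log n\rceil.$$

The function $\psi$ is increasing, $\psi(K)\ge K$, and $\psi(tK)\le t\psi(K)$ for $t\ge1$.

Start from $\mathbf b^0=\mathbf 0$ and perform the following steps for $t=0,\dots,T$.

**Step 1.** Form the working responses
$$\mathbf z_i=\mathbf b^t(\mathbf U_i)+\frac2{C_1}\mathbf X_i\{Y_i-\mathbf X_i^\top\mathbf b^t(\mathbf U_i)\}.$$

**Step 2.** For each $k$, run the dynamic program with the cost
$$c(A)=\min\Big\{\sum_{\mathbf U_i\in A}\{z_{ik}-q(\mathbf U_i)\}^2:\ q\in\mathbb P_d,\ |q|\le L\text{ on }A\Big\}.$$
Let $K_k^t$ minimize $c(\Delta_K)+\lambda\psi(K)$ over $V/3\le K\le n+V$. On each triangle of the selected triangulation, let $g_k^t$ be a minimizing polynomial, truncated to $[-L,L]$.

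**Step 3.** Set $\mathbf b^{t+1}=(1-\eta)\mathbf b^t+\eta\,\mathbf g^t$.

Ties are broken by a fixed rule. The estimator is $\hat\beta_k=g_k^T$, and $\hat\Delta_k$ denotes its triangulation. Each cost in Step 2 is a convex quadratic program in a fixed number of variables. For fixed $p,d,C_1,C_2$, the procedure therefore uses a number of arithmetic operations polynomial in $n+V$.

Steps 1 and 2 resemble hard thresholding with approximate projections (Hegde, Indyk, & Schmidt, 2015). The damping in Step 3 allows the ratio $C_2/C_1$ to be arbitrary.

## 3 | THEORETICAL RESULTS

### 3.1 | Near-optimality of the triangulation

The first theorem is the geometric basis of the method.

**Theorem 1.** *Let $e_1,\dots,e_E$ be nonvertical segments in the interior of $R$, with pairwise disjoint relative interiors. There is a hierarchy on $R$ with at most $4E+1$ leaves, whose interiors meet none of the segments. Each of its cells is a union of at most two trapezoids of the following kind. The top and the bottom each lie on one segment or on a side of $R$, and each vertical side has the abscissa of a segment endpoint or of a side of $R$.*

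**Theorem 2.** *Let $c$ be any cost and $1\le K\le n+V$. The triangulation $\Delta_K$ is computed with a number of arithmetic operations and evaluations of $c$ polynomial in $n+V$. It satisfies $\#\Delta_K\le68(K+V)$, and $c(\Delta_K)$ is at most the cost of every convex grouping with at most $K$ groups. In particular, if $\Delta$ is any triangulation of $\Omega$ with at most $K$ triangles and no site on an edge, then*

$$c(\Delta_K)\le c(\Delta)\qquad\text{and}\qquad\#\Delta_K\le272K.$$

Nothing is lost in goodness of fit, and the loss in size is an absolute constant. This also removes the logarithm from the guarantee of Agarwal and Suri (1998).

**Corollary 1.** *Let $(\mathbf U_i,z_i)$, $i=1,\dots,n$, be points of $\mathbb R^3$ with distinct $\mathbf U_i$, and let $\varepsilon\ge0$. Let $K^*$ be the least number of triangles in a continuous piecewise linear function $g$ with $\max_i|g(\mathbf U_i)-z_i|\le\varepsilon$. Such a function with $O(K^*)$ triangles can be computed in polynomial time, where the implied constant is absolute.*

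### 3.2 | Oracle inequality

Let $(\mathbf U_i,\mathbf X_i,Y_i)$ be independent and identically distributed observations from (1). Let $\mu$ be the law of $\mathbf U$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We use the following conditions.

- **(C1)** The law $\mu$ has a Lebesgue density on $\Omega$.
- **(C2)** Almost surely, $|\mathbf X|^2\le C_2$ and the eigenvalues of $\boldsymbol\Sigma(\mathbf U)=E(\mathbf X\mathbf X^\top\mid\mathbf U)$ are at least $C_1>0$.
- **(C3)** Each $\beta_k$ is measurable and $|\beta_k|\le L$.
- **(C4)** For all real $t$, $E(e^{t\epsilon}\mid\mathbf U,\mathbf X)\le e^{\sigma^2t^2/2}$.

Condition (C2) is the design condition of Mu et al. (2018). Conditions (C1) and (C3) are weaker than theirs, since they require neither bounds on the density nor smoothness. Condition (C4) replaces their finite variance assumption with a tail bound. Their three conditions on the triangulation are not needed.

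Define
$$a_k(K)=\inf\|g-\beta_k\|^2,$$
where $g$ ranges over the piecewise polynomials of degree at most $d$, bounded by $L$, on all triangulations of $\Omega$ with at most $K$ triangles. An empty infimum is infinite. These competitors include the $C^r$ splines bounded by $L$, for every $r$.

**Theorem 3.** *Suppose (C1)–(C4) hold. There is $\lambda_0$, depending only on $p,d,L,\sigma,C_1,C_2$, such that for every $\lambda\ge\lambda_0$ and $n\ge2$,*

$$E\sum_{k=0}^p\Big\{\|\hat\beta_k-\beta_k\|^2+\frac{\psi(\#\hat\Delta_k)}n\Big\}\le C\sum_{k=0}^p\inf_{K\ge1}\Big\{a_k(K)+\frac{\psi(K)}n\Big\}.\tag{4}$$

*The constant $C$ depends only on these quantities and $\lambda$. It does not depend on $\Omega$ or $\mu$.*

The complexity term cannot be improved, even for smooth splines.

**Theorem 4.** *Let $\mu$ be uniform on $\Omega$, let (C2) hold, and let $\epsilon\sim N(0,\sigma^2)$ be independent of $(\mathbf U,\mathbf X)$. Fix $-1\le r<d$, where $r=-1$ imposes no continuity. Let $\mathcal B_K$ contain all $\boldsymbol\beta$ whose components are bounded by $L$ and are $C^r$ splines of degree at most $d$ on triangulations with at most $K$ triangles. There are $K_0$ and $c>0$, independent of $n$ and $K$, such that for $K_0\le K\le n$,*

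$$\inf_{\tilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta\in\mathcal B_K}E\sum_k\|\tilde\beta_k-\beta_k\|^2\ge c\,\psi(K)/n.$$

Thus the estimator is minimax, up to a constant, on all these classes at once. We note four further consequences of (4).

First, the complexities of the coefficients add. Overlaying their triangulations to obtain a common one could multiply them.

Second, suppose $a_k(K)=O(K^{-\alpha})$ for all $k$. The risk is then $O\{(\log n/n)^{\alpha/(\alpha+1)}\}$, without knowledge of $\alpha$. For example, let $\sup|\beta_k|<L$ and $d\ge\ell$. If $\beta_k\in W^{\ell+1,\infty}(\Omega)$, uniform refinement gives $\alpha=\ell+1$, which is the rate of Mu et al. (2018) up to a logarithmic factor. If $\beta_k(\mathbf u)=f_k(\boldsymbol\theta_k^\top\mathbf u)$ with $f_k\in W^{\ell+1,\infty}(\mathbb R)$, thin strips give $\alpha=2\ell+2$. The directions $\boldsymbol\theta_k$ may be unknown and may differ.

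Third, the domain need not be known. A triangulation of $\Omega$ with $K$ triangles extends to one of $R$ with at most $14K$. Running the method on $R$ therefore gives (4) with a larger constant, so leakage across an unknown boundary does not change the order of the bound.

Fourth, the bound $L$ on the competitors is harmless when the density is bounded away from zero and infinity. By affine invariance, the Lebesgue $L^2$ projection onto $\mathbb P_d$ has the same $L^\infty$ operator norm $\kappa_d$ on every triangle. If $L\ge\kappa_d\max_k\sup|\beta_k|$, the bound can be dropped at the price of a constant.

## 4 | CONCLUDING REMARKS

Up to a constant factor in size, the best triangulation of a planar polygon can be found in polynomial time. Condition (2) is all that the search requires, so Theorem 2 covers quantile and other nonnegative additive losses as well as least squares. In the SVCM, the search gives each coefficient its own triangulation and attains the optimal oracle bound.

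The contribution is theoretical. The exponent of the running time is far too large for data analysis, and we report no numerical study. The tuning uses bounds on $L$, $\sigma$, and the design. The estimator is a truncated piecewise polynomial that may jump across edges, and (4) controls the total risk of the coefficients rather than each risk separately. Practical versions of (3), inference after selection, and three-dimensional domains are left open.

## SUPPORTING INFORMATION

### S.1 | Proof of Theorem 1

We first treat horizontal segments, allowing horizontal cuts only along the segments themselves. This restriction lets us transfer the result to arbitrary slopes.

**Horizontal segments.** Suppose the segments are horizontal, have distinct heights, and have $2E$ endpoints with distinct abscissae.

A *block* is an open axis-parallel rectangle or L-shaped hexagon with two properties. Each horizontal side lies on a segment or on a side of $R$. The reflex corner, if there is one, is a relative interior point of a segment.

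A *fragment* of a block is a nonempty intersection of the block with a segment. It is *free*, a *peg*, or a *bridge* according as zero, one, or two of its ends lie on the boundary of the block. A peg points from its *anchor* on the boundary toward its *tip*, which is an endpoint of the segment. At a reflex corner the segment continues into the block, so an L-shaped block always has a peg or a bridge there.

Give each free fragment weight 4 and every other fragment weight 2.

**Lemma S1.** *Starting from $R$, every block that has a fragment can be split into two or three blocks so that the total weight decreases by 2.*

*Proof.* Every vertical cut will pass through an endpoint, which then belongs to no later block. Hence an endpoint inside a block never has the abscissa of one of its vertical sides.

*Case 1: there is a bridge.* Cut along it. This gives two blocks and removes the bridge. The other fragments are unchanged.

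*Case 2: all fragments are free.* The block is a rectangle. Cut it vertically through an endpoint of a fragment. That fragment becomes a peg, and each fragment crossed becomes two pegs. The weight decreases by 2.

*Case 3: there is a peg and no bridge.* For a peg $w$ with tip $t$, define the *cut at $t$* as follows. Draw a vertical *wall* up and down from $t$ until it first meets a peg or the boundary. The wall passes through any free fragments on its way. Add $w$ to the cut. If an end of the wall lies on a peg, call that end a *bend*, and add the part of that peg from the bend to its anchor.

```
+----------------------------------+
|      upper                       |
|             . . . . +------------+
|                     |            |
+----------w----------t   front    |
|                     |            |
|                 . . +------------+
|      lower                       |
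+----------------------------------+
```

**FIGURE S1** A cut with two bends. Dots show the remaining parts of the two pegs.

The cut is a tree with three ends on the boundary, so it divides the block into three rectilinear polygons. The *front* piece lies beyond the tip. The *upper* and *lower* pieces adjoin $w$.

The peg $w$ disappears, and a peg carrying a bend becomes a shorter peg. No other peg is touched, and each free fragment crossed becomes two pegs. Thus the weight decreases by 2. All new horizontal sides lie on segments. Each bend is a relative interior point of its segment, because endpoints have distinct abscissae.

A simple rectilinear polygon with at most one reflex corner is a rectangle or an L-shape. It therefore remains to choose $t$ so that each piece has at most one reflex corner. New reflex corners arise only at bends, according to the following rule:

> (∗) A bend on a peg pointing in the same direction as $w$ is reflex in the front piece. An upper or lower bend on a peg pointing in the opposite direction is reflex in the upper or lower piece, respectively.

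Suppose the block is a rectangle. Let $w$ be the longest of the pegs pointing in some one direction. No other peg with that direction reaches the wall. By (∗), the cut at its tip has the required property.

Suppose the block is L-shaped. After reflections, it is
$$\{(x_0,x_1)\times(y_0,y_2)\}\cup\{(x_0,x_2)\times(y_0,y_1)\},$$
with $x_0<x_1<x_2$ and $y_0<y_1<y_2$. A peg points left from the reflex corner $z=(x_1,y_1)$. The cut at its tip removes the reflex angle at $z$. By (∗), this cut works unless both ends of its wall lie on pegs pointing left.

In that event the wall is a *gate*. By this we mean a vertical segment from a left-pointing peg $v$ below height $y_1$ to a left-pointing peg $u$ above height $y_1$, such that immediately to its left both pegs continue and no peg lies between them.

Slide the gate to the left until it first touches the tip $t$ of a peg $w$. This happens no later than the tip of $u$ or $v$. The part of the block to the right of the gate, between the heights of $v$ and $u$, has $z$ as its only reflex corner. There are three possibilities.

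(a) The tip lies strictly between $v$ and $u$. Then $w$ points right, and the wall at $t$ is the gate. The front piece has the corner $z$. By (∗), the upper and lower pieces receive one bend each, so the cut works.

(b) We have $w=u$. The lower piece has the corner $z$, and the bend on $v$ is reflex in the front piece. If the wall ends above on the boundary or on a right-pointing peg, the cut works by (∗). Otherwise it ends on a left-pointing peg. The wall is then a new gate, and we resume sliding.

(c) We have $w=v$. The argument is that of (b), with upper and lower exchanged.

The gate moves strictly left and there are finitely many tips, so a suitable cut is found. ∎

The initial weight is $4E$, so at most $2E$ splits occur. Each adds at most two blocks. We finish with at most $4E+1$ blocks without fragments, and these are rectangles.

**Arbitrary slopes.** For disjoint compact convex sets in the plane, the relation "lies below on some vertical line" is acyclic (Guibas & Yao, 1980). Apply this to slightly shortened copies of the segments. We may then number the segments so that $i<j$ whenever $e_i$ lies below $e_j$ over an open interval of abscissae.

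The vertical lines through the endpoints divide $R$ into strips. Form a model rectangle with the same horizontal extent and with vertical extent $[0,E+1]$. In it, replace $e_i$ by the horizontal segment at height $i$ with the same projection. Shorten the model segments slightly, so that their endpoints have distinct abscissae. The midline of each strip meets the same segments, in the same order, in the model and in the original.

Apply the preceding construction to the model. On a midline, each open gap between consecutive segments, counting the top and bottom of the rectangle, lies wholly inside or wholly outside any block. Map a block to the union of the closed regions of the original strips that correspond to its gaps.

A rectangle whose bottom and top lie on model segments $i$ and $j$ maps to a trapezoid between $e_i$ and $e_j$, or to the empty set. An L-shape consists of two such rectangles side by side. The images of the children of a block partition its image. The image of a leaf has no segment in its interior, since that segment would cross the leaf on a midline. Deleting empty images and contracting nodes with one child gives the required hierarchy. ∎

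### S.2 | Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By induction on area, $F(P,m)$ is the least total leaf cost of a hierarchy on $P$ that uses the permitted cells and has at most $m$ leaves, all admissible. There are polynomially many cells, splits, and choices of the $m_j$. A set of $n$ points has $O(n^2)$ divisions by a line. This proves the bound on running time. Theorem 1, applied to the sides of $\Omega$, shows that $F(R,4V+1)<\infty$, so $\Delta_K$ is always defined.

Each retained leaf contributes at most eight vertices: four corners, two ends of the dividing line, and two interior points. By Euler's formula, there are fewer than twice as many triangles as vertices. Since $K+V\ge4$,
$$\#\Delta_K\le16\{4(K+V)+1\}\le68(K+V).$$
By (2), $c(\Delta_K)\le F(R,4(K+V)+1)$.

Now take a convex grouping $A_1,\dots,A_J$ with $J\le K$. The *spine* of $A_j$ is the segment joining its leftmost and rightmost sites, a standard way of representing a convex set (see Agarwal & Mustafa, 2006). Extend the spine by $\rho$ in abscissa at each end, horizontally if it is a point, and lower it by $\rho$. Call the result $e_j$.

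Distinct hulls are at distance at least $\delta$ from each other and from $\partial\Omega$. The segment $e_j$ lies within $\rho(2+s)=\delta/3$ of the hull of $A_j$, and so does the vertical segment from any site of $A_j$ to $e_j$. Hence none of these segments meets $\partial\Omega$ or another $e_l$. Also $e_j$ contains no site. Such a site would belong to $A_j$ and lie at a positive distance less than $\delta$ from its spine.

Apply Theorem 1 to $e_1,\dots,e_J$ and the sides of $\Omega$. The resulting hierarchy uses only permitted lines and has at most $4(K+V)+1$ leaves, all admissible.

Suppose a leaf contains a site of $A_j$. Moving vertically from that site toward $e_j$, we meet no other segment first. Hence the top or the bottom of the leaf lies on $e_j$. Each leaf therefore contains sites from at most two groups, and these can be strictly separated by a line. The resulting partition of the sites refines the grouping. By (2),
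$$F(R,4(K+V)+1)\le\sum_jc(A_j).$$
The last assertion of the theorem follows from $V\le3K$. ∎

*Proof of Corollary 1.* Let $\Omega$ be an open triangle containing the sites, and put
$$c(A)=\min_{q\in\mathbb P_1}\sum_{\mathbf U_i\in A}\{|z_i-q(\mathbf U_i)|-\varepsilon\}_+.$$
This is a piecewise linear convex minimization in three variables, so it takes polynomial time.

Group the sites according to the open triangle, open edge, or vertex of an optimal surface that contains them. This is a convex grouping with cost zero and at most $\min(n,7K^*)$ groups. The least $K$ with $c(\Delta_K)=0$ therefore gives $M\le68(7K^*+3)$ triangles, each with an affine fit within $\varepsilon$.

Shrink every triangle slightly toward its centroid, keeping its sites inside. Complete these disjoint triangles to a triangulation of $\Omega$, using only their vertices and the three corners of $\Omega$. It has $6M+1$ triangles. Assign the fitted values to the vertices of the shrunken triangles, assign zero to the corners, and interpolate linearly. ∎

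### S.3 | Proof of Theorem 3

Below, $C$ denotes constants with the dependence stated in the theorem. For vector functions, let $\langle\mathbf f,\mathbf g\rangle_n=n^{-1}\sum_i\mathbf f(\mathbf U_i)^\top\mathbf g(\mathbf U_i)$, with norm $\|\cdot\|_n$. Expectations of suprema are outer expectations where necessary.

Let $\mathcal G_M$ contain the vectors $\mathbf g$ in which each component has its own triangulation with at most $M$ triangles. The component is a polynomial in $\mathbb P_d$ truncated to $[-L,L]$ on each open triangle, and is zero on the edges.

**Lemma S2.** *For any $N\le2n$ distinct points, there is a set of at most $e^{C\psi(M)}$ arrays, with entries in $[-L,L]$, that approximates every $\mathbf g\in\mathcal G_M$ within $L\min(1,M/n)$ in every component and at every point.*

*Proof.* For $M\ge n$, use the zero array. Let $M<n$, and consider one component. The open triangles, open edges, and vertices divide the points into at most $K=7M$ groups with disjoint hulls. We first count such partitions, in coordinates where the points have distinct abscissae.

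The spines have at most $2K$ endpoints, which can be chosen in $\sum_{j\le2K}\binom Nj\le e^{C\psi(M)}$ ways. A set of $j$ points carries at most $C^j$ crossing-free straight-line graphs (Ajtai, Chvátal, Newborn, & Szemerédi, 1982). General position is not needed here, since the spines remain disjoint under small perturbations. Thus there are at most $e^{C\psi(M)}$ systems of spines.

Fix the spines. A point on a spine belongs to its group. Any other point belongs to the group of the spine immediately above it or immediately below it. Classify these points by that pair of spines, allowing either one to be absent.

In a sweep from left to right, a left endpoint creates two new adjacent pairs and a right endpoint creates one. There are therefore at most $3K+1$ classes. In a class of size $N_j$, the two groups are separated by a line, which leaves at most $(1+N_j)^2$ possibilities. By the inequality of arithmetic and geometric means,
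$$\prod_j(1+N_j)^2\le\Big(1+\frac N{3K+1}\Big)^{2(3K+1)}\le e^{C\psi(M)}.$$

Now fix the partition, and round the values toward zero to multiples of $\theta=LM/n$. On a group of size $m_j$ with polynomial $q$, the rounded values are determined by the signs of $q(\mathbf u)-l\theta$, for $\mathbf u$ in the group and integers $|l|\le n/M$. These are at most $3m_jn/M$ affine functions of $q$.

With $D=\dim\mathbb P_d$, they have at most $(Cm_jn/M)^D$ sign patterns. The product over at most $7M$ groups is again at most $e^{C\psi(M)}$. Taking the product over the $p+1$ components completes the proof. ∎

For a vector function $\mathbf b$, define at the sites
$$\boldsymbol\xi_i(\mathbf b)=\frac2{C_1}\Big[\mathbf X_i\epsilon_i-\{\mathbf X_i\mathbf X_i^\top-\boldsymbol\Sigma(\mathbf U_i)\}(\mathbf b-\boldsymbol\beta)(\mathbf U_i)\Big].$$
This is affine in $\mathbf b$. The next lemma uses the offset argument of Liang, Rakhlin, and Sridharan (2015).

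**Lemma S3.** *There are $C'\ge1$, independent of $\lambda$, and a random variable $W\ge0$ with $EW\le C/n$, such that the following hold for all $M$ and all $\mathbf g,\mathbf g'\in\mathcal G_M$, where $\mathbf h=\mathbf g-\boldsymbol\beta$:*

$$2|\langle\mathbf h,\boldsymbol\xi(\mathbf g')\rangle_n|\le\tfrac14\|\mathbf h\|_n^2+C'\psi(M)/n+W,\tag{S1}$$

$$\|\mathbf h\|^2\le3\|\mathbf h\|_n^2+C'\psi(M)/n+W.\tag{S2}$$

*Proof.* Condition on the sites, and fix two arrays from Lemma S2. By (C2)–(C4), the variables $\mathbf h(\mathbf U_i)^\top\boldsymbol\xi_i(\mathbf g')$ are independent, centered, and sub-Gaussian with variance proxy $C|\mathbf h(\mathbf U_i)|^2$. Hence
$$Z=2|\langle\mathbf h,\boldsymbol\xi(\mathbf g')\rangle_n|-\tfrac14\|\mathbf h\|_n^2$$
satisfies $Ee^{\tau nZ}\le2$ for a sufficiently small constant $\tau>0$.

Use $x_+\le e^{\tau nx}/(\tau n)$, and sum over $M$ and all pairs of arrays. For large $C'$, this gives
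$$E\sup\Big\{Z-\frac{C'\psi(M)}{2n}\Big\}_+\le\frac2{\tau n}\sum_{M\ge1}e^{(2C-\tau C'/2)\psi(M)}\le\frac Cn.\tag{S3}$$

Replacing arbitrary $\mathbf g,\mathbf g'$ by their approximating arrays changes $Z$ by at most $C\min(1,M/n)(1+\bar\epsilon)$, where $\bar\epsilon=n^{-1}\sum_i|\epsilon_i|$. This is at most $CM/n+C(\bar\epsilon-2\sigma)_+$. Since $E\bar\epsilon\le\sigma$,
$$E(\bar\epsilon-2\sigma)_+\le\mathrm{Var}(\bar\epsilon)/(4\sigma)\le\sigma/(4n).$$
Enlarging $C'$ proves (S1).

For (S2), take an independent sample $\mathbf U_1',\dots,\mathbf U_n'$. Put $v_i=|\mathbf h(\mathbf U_i)|^2$ and $v_i'=|\mathbf h(\mathbf U_i')|^2$, both at most $B=4(p+1)L^2$. By Jensen's inequality, it suffices to bound $E\sup\{Z'-C'\psi(M)/n\}_+$, where
$$nZ'=\sum_i(v_i'-3v_i)=2\sum_i(v_i'-v_i)-\sum_i(v_i+v_i').$$

Condition on the unordered pairs $\{\mathbf U_i,\mathbf U_i'\}$, and apply Lemma S2 to these $2n$ points. For a fixed array, the differences $v_i'-v_i$ have independent symmetric signs, and $(v_i'-v_i)^2\le B(v_i+v_i')$. Thus $Ee^{\tau nZ'}\le1$ for $\tau\le1/(2B)$. The bound (S3) applies again, and rounding changes $Z'$ by at most $CM/n$. Let $W$ be the sum of the positive parts of the two suprema. ∎

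*Proof of Theorem 3.* Fix competitors $g_k^*$ as in the definition of $a_k$, on triangulations with $K_k$ triangles. Almost surely the sites are distinct and none lies on an edge of these triangulations. Put
$$\mathbf h^*=\mathbf g^*-\boldsymbol\beta,\qquad\mathbf h^t=\mathbf g^t-\boldsymbol\beta,\qquad\mathbf e^t=\mathbf b^t-\boldsymbol\beta,$$
$$\pi^*=\frac1n\sum_k\psi(K_k),\qquad\pi_t=\frac1n\sum_k\psi(K_k^t).$$
Define $\bar\pi_0=\pi^*$ and $\bar\pi_{t+1}=(1-\eta)\bar\pi_t+\eta\pi_t$.

Let $\mathbf A=(2/C_1)\boldsymbol\Sigma-\mathbf I$ and $\kappa=2C_2/C_1\ge2$. Then $\mathbf I\preceq\mathbf A\preceq\kappa\mathbf I$ and $\eta=1/(4\kappa)\le1/8$. Write $Q_t=\langle\mathbf e^t,\mathbf A\mathbf e^t\rangle_n$. The working responses satisfy
$$\mathbf z-\boldsymbol\beta=-\mathbf A\mathbf e^t+\boldsymbol\xi(\mathbf b^t).$$

Theorem 2 and the choice of $K_k^t$ give
$$\|\mathbf z-\mathbf g^t\|_n^2+\lambda\pi_t\le\|\mathbf z-\mathbf g^*\|_n^2+\lambda\pi^*.$$
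This also holds when $K_k>n+V$, because a grouping has at most $n$ nonempty groups and $\psi$ is increasing. Expanding the squares yields
$$\|\mathbf h^t\|_n^2+2\langle\mathbf h^t,\mathbf A\mathbf e^t\rangle_n+\lambda\pi_t\le\|\mathbf h^*\|_n^2+2\langle\mathbf h^*,\mathbf A\mathbf e^t\rangle_n+2\langle\mathbf h^t-\mathbf h^*,\boldsymbol\xi(\mathbf b^t)\rangle_n+\lambda\pi^*.\tag{S4}$$

The function $\mathbf b^t$ is a convex combination of $\mathbf 0,\mathbf g^0,\dots,\mathbf g^{t-1}$. The number $\bar\pi_t$ is the same combination of $\pi^*,\pi_0,\dots,\pi_{t-1}$. Moreover, $\mathbf 0\in\mathcal G_{\max_kK_k}$, and $\mathbf g^j\in\mathcal G_M$ with $M=272\max_kK_k^j$. Put $C_0=272C'$. Averaging (S1) gives
$$2|\langle\mathbf h^t,\boldsymbol\xi(\mathbf b^t)\rangle_n|\le\tfrac14\|\mathbf h^t\|_n^2+C_0(\pi_t+\bar\pi_t)+W.$$
The same bound holds with $\mathbf h^*,\pi^*$ in place of $\mathbf h^t,\pi_t$. Also,
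$$2\langle\mathbf h^*,\mathbf A\mathbf e^t\rangle_n\le\tfrac12Q_t+2\kappa\|\mathbf h^*\|_n^2.$$

Substituting into (S4), we obtain
$$2\langle\mathbf h^t,\mathbf A\mathbf e^t\rangle_n\le\tfrac12Q_t+2C_0\bar\pi_t+S-\tfrac34\|\mathbf h^t\|_n^2-(\lambda-C_0)\pi_t,\tag{S5}$$
where $S=(2\kappa+2)\|\mathbf h^*\|_n^2+(\lambda+C_0)\pi^*+2W$.

Since $\mathbf e^{t+1}=(1-\eta)\mathbf e^t+\eta\mathbf h^t$,
$$Q_{t+1}\le(1-\eta)^2Q_t+2\eta(1-\eta)\langle\mathbf h^t,\mathbf A\mathbf e^t\rangle_n+\eta^2\kappa\|\mathbf h^t\|_n^2.\tag{S6}$$

Take $\lambda_0=12C_0$. For $\lambda\ge\lambda_0$,
$$\tfrac34(1-\eta)-\eta\kappa\ge\tfrac14,\qquad(1-\eta)(\lambda-C_0)-4C_0\ge\lambda/4.$$
With $\Phi_t=Q_t+4C_0\bar\pi_t$, inequalities (S5) and (S6) therefore imply
$$\Phi_{t+1}+\frac\eta4\big(\|\mathbf h^t\|_n^2+\lambda\pi_t\big)\le\Big(1-\frac\eta2\Big)\Phi_t+\eta S.\tag{S7}$$

Iterating gives $\Phi_T\le\Phi_0/n+2S$, and $\Phi_0\le\kappa(p+1)L^2+4C_0\pi^*$. Since $\Phi_{T+1}\ge0$, (S7) at $t=T$ gives
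$$\|\mathbf h^T\|_n^2+\lambda\pi_T\le C(S+1/n).$$

Apply (S2), use $\psi(\#\hat\Delta_k)\le272\,\psi(K_k^T)$, and take expectations. We have $E\|\mathbf h^*\|_n^2=\|\mathbf h^*\|^2$, $EW\le C/n$, and $1/n\le\pi^*$. The left side of (4) is thus at most $C(\|\mathbf h^*\|^2+\pi^*)$. Taking the infimum over the competitors proves the theorem. ∎

### S.4 | Proof of Theorem 4

A box spline with $d+2$ pairwise nonparallel directions is a compactly supported $C^{d-1}$ piecewise polynomial of degree $d$ (de Boor, Höllig, & Riemenschneider, 1993). Rescale one to obtain $\varphi$ with $\sup|\varphi|=1$ and support inside the open unit square. Its break lines form a plane straight-line graph with, say, $v_0$ vertices.

Put $K_0=2(V+v_0)$. Let $J$ be the largest perfect square with $2(V+v_0J)\le K$, so that $J\asymp K$. Let $m$ be the least perfect square that is at least $\max\{256,(n/J)^{1/2}\}$. Then $m\asymp(n/J)^{1/2}$ and $J\log m\asymp\psi(K)$.

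Fix a closed square in $\Omega$. Divide it into $J$ equal squares, and each of these into $m$ equal subsquares. For $\omega\in\{1,\dots,m\}^J$, let $f_\omega$ consist of a rescaled copy of $\gamma\varphi$ in subsquare $\omega_j$ of square $j$, for every $j$. Here
$$\gamma^2=c_1\,mJ\log m/n.$$
Since $mJ\log m/n\le C(\log m)/m$, we have $\gamma\le L$ for small $c_1$.

The break lines extend to a triangulation of $\Omega$ with $V+v_0J$ vertices, and hence with at most $K$ triangles. Thus $(f_\omega,0,\dots,0)\in\mathcal B_K$. For a constant $c_2>0$ and the Hamming distance $H$,
$$\|f_\omega-f_{\omega'}\|^2=c_2\gamma^2H(\omega,\omega')/(Jm).$$

A Hamming ball of radius $J/2$ has at most $2^Jm^{J/2}$ elements. Greedy selection therefore gives $N\ge m^{J/4}\ge4$ indices at mutual distance at least $J/2$. The corresponding functions have squared distances at least $c_1c_2J\log m/(2n)$.

The Kullback–Leibler divergence between any two of the sample distributions is at most
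$$\frac{nC_2}{2\sigma^2}\cdot\frac{c_2\gamma^2}m=\frac{c_1c_2C_2}{2\sigma^2}J\log m.$$
For small $c_1$, this is at most $(\log N)/4$. By Fano's inequality, every rule for identifying the index has average error probability at least $1-1/4-\log2/\log N\ge1/4$. The minimax risk is therefore at least a constant multiple of $J\log m/n\asymp\psi(K)/n$. ∎
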